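# Approximate Randomization Tests with Arbitrary Residuals: A Convolution Theorem and Sharp Size Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual randomization tests replace unobserved regression errors by residuals. Existing theory requires the residuals to be accurate and the test statistic to be free of near-ties. We ask what survives when neither is assumed, and the fitted coefficients may even be chosen to minimize the p-value. Our main result is a convolution theorem. If the errors are exchangeable and $p/n\to0$, the permutation distribution of a linear statistic computed from residuals is asymptotically the oracle distribution, computed from the errors, convolved with independent noise. This holds in Kolmogorov distance, simultaneously for all fitted coefficients, with no condition on moments, leverage or ties. Consequently, even the smallest p-value gives a test of asymptotic size at most $\alpha/\kappa$, where $\kappa$ is the halfspace depth of the origin among the permutations of the contrast vector. The bound is at most $2\alpha$ for balanced contrasts, and it also covers the Freedman–Lane test. It improves to $\alpha$ for two-sided tests with an asymptotically normal oracle distribution. In general, neither the factor $1/\kappa$ nor the condition $p/n\to0$ can be improved.

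## 1 Introduction

Consider the linear model $y=X\beta+\varepsilon$, where $X$ is a fixed $n\times p$ matrix containing an intercept. Suppose that the errors satisfy
$$\varepsilon\overset{d}{=}g\varepsilon\quad\text{for all }g\in\mathcal G,\tag{Inv}$$
for a finite group of matrices $\mathcal G$. Fix a contrast $q\in\mathbb R^n$ and write $t(u)=q^\top u$. We test $H_0:q^\top X\beta=0$ with the statistic $T=t(y)$, which equals $t(\varepsilon)$ under the null. The choice $q=X(X^\top X)^{-1}e_j$ gives the least squares estimate of $\beta_j$.

The *oracle* test compares $T$ with the distribution of $t(G\varepsilon)$, where $G$ is uniform on $\mathcal G$. It is valid for every $n$. The *approximate* test uses residuals $\hat\varepsilon=y-Xb$ in place of $\varepsilon$, for some estimate $b$. Toulis (2019) showed that it inherits the validity of the oracle when
$$\frac{E[(t(G\hat\varepsilon)-t(G\varepsilon))^2]}{E[(t(G'\varepsilon)-t(G''\varepsilon))^2]}\to0,\tag{C1}$$
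provided that the spacings $t(G'\varepsilon)-t(G''\varepsilon)$, once standardized, do not accumulate at zero. Here $G',G''$ are independent copies of $G$. For permutations and least squares residuals, he reduced (C1) to $p/n\to0$.

This raises a question that appears not to have been asked: *how much can the wrong residuals hurt?* An analyst may use a penalized fit or select a model from the data. The analyst may also try many fits and report the most significant one. Condition (C1) can then fail by any amount. The spacings assumption can fail as well, for example with rare binary outcomes or a few dominant outliers. We show that the damage remains limited, and that the limit is a geometric property of $q$.

### 1.1 Overview of main results

Write $\hat\varepsilon=\varepsilon+\eta$, where $\eta=X(\beta-b)$. Condition (C1) says that $t(G\eta)$ is small compared with $t(G\varepsilon)$. Theorem 1 says that, whatever its magnitude, $t(G\eta)$ is nearly *independent* of $t(G\varepsilon)$ under the randomization distribution. This holds for all $b$ at once, for permutations and for signed permutations.

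Define
$$\kappa=\min_{u\in\mathbb R^n}P_G\{t(Gu)\ge0\},\tag{1}$$
where $P_G$ denotes probability over $G$ alone. This is Tukey's halfspace depth of the origin in the orbit of $q$. Let $\mathrm{pv}(b)$ be the p-value based on $y-Xb$. Theorem 2 shows that, under $H_0$,
$$P\Big\{\inf_{b\in\mathbb R^p}\mathrm{pv}(b)\le\alpha\Big\}\le\frac{\alpha+C(p/n)^{1/24}}{\kappa}.\tag{2}$$
Throughout, $C$ denotes an absolute constant whose value may change between occurrences.

For signed permutations, $\kappa\ge1/2$ for every $q$. For permutations, the same holds if $q$ is *balanced*, meaning that $-q$ is a rearrangement of $q$. If the oracle distribution is asymptotically symmetric and unimodal, the smallest two-sided p-value is asymptotically equal to the oracle p-value.

Theorem 3 extends (2) to the test of Freedman and Lane (1983). Theorem 4 shows that the factor $1/\kappa$ is sharp even for least squares residuals with $p=3$. It also shows that no constant factor suffices when $p/n$ has a positive limit.

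### 1.2 Related work

The closest work is Toulis (2019). Earlier analyses of residual resampling also rely on accurate residuals, together with moment conditions (Bickel and Freedman, 1983; Anderson and Robinson, 2001; DiCiccio and Romano, 2017). The classical protection against a nuisance parameter is to maximize the p-value over it (Berger and Boos, 1994). Inequality (2) concerns the minimum.

A second literature redesigns the test to obtain finite-sample validity under exchangeability. The tests of Lei and Bickel (2021) and Wen et al. (2025) have level $\alpha$. The test of Guan (2024) has level $2\alpha$; see Li et al. (2026) for a group version. These guarantees have no remainder term, but they do not apply to the ordinary residual permutation test. Guan notes the absence of assumption-free guarantees for the Freedman–Lane test and gives an example in which it over-rejects severely. To our knowledge, Theorem 3 is the first bound on its size that assumes nothing about the errors beyond exchangeability.

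The nearest precedent for Theorem 1 is due to Dümbgen et al. (2011, Theorem 3.7). For i.i.d. integrable errors and $p/n\to0$, they show that the empirical distribution of residuals is close to a convolution. Their result is in the bounded Lipschitz metric and is uniform over fits with bounded mean absolute error. It corresponds to the contrast $q=e_1$. For general $q$, a vanishing fraction of the residuals can determine the permutation distribution, so a different argument is needed (Example 1).

For a single non-random $\eta$, our independence statement is akin to product mixing in quasirandom groups (Gowers, 2008). The difficulty here is that $\eta$ depends on $\varepsilon$. Our proof adapts a telescoping covariance identity (cf. Chatterjee, 2008) and a permutation coupling of the kind used by Bolthausen (1984). Truncated squares of vectors in a subspace also play a central role in Clarkson et al. (2019). For earlier anti-concentration bounds for permutation sums, see Söze (2017).

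## 2 Main Results

### 2.1 A family of feasible procedures

For $b\in\mathbb R^p$, define the one-sided and two-sided p-values
$$\mathrm{pv}_1(b)=P_G\{t(G(y-Xb))\ge T\},\qquad \mathrm{pv}_2(b)=P_G\{|t(G(y-Xb))|\ge|T|\}.$$
We write $\mathrm{pv}$ for either one. The observed statistic $T$ does not depend on $b$, and $\mathrm{pv}(\beta)$ is the oracle p-value.

Let $L$ be the column space of $X$. For a vector $u$, let $F_u$ be the law of $t(Gu)$, and let $d_K$ denote Kolmogorov distance. We measure dependence by
$$D=\sup_{\eta\in L}\ \sup_{I,J}\ \big|P_G\{t(G\varepsilon)\in I,\ t(G\eta)\in J\}-F_\varepsilon(I)F_\eta(J)\big|,$$
where $I$ and $J$ range over half-lines. The variable $D$ is a function of $\varepsilon$. It takes finitely many values, each on a semialgebraic set, and so is measurable. The same is true of $\inf_b\mathrm{pv}(b)$.

### 2.2 Sketch of main argument

We rescale $\varepsilon$ and $\eta$ separately, so that thresholds can be smoothed at little cost. We then pass, one transposition at a time, from using the same permutation in both statistics to using independent permutations. Each step costs roughly an empirical covariance between a bounded function of $\varepsilon_i$ and a bounded function of $\eta_i$.

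Vapnik–Chervonenkis (VC) theory bounds each covariance by $C\sqrt{p/n}$. This is not enough, because there are $n$ steps. We need a bound proportional to the effective fraction $\theta$ of coordinates that matter in a given step.

We obtain one by superposition. Take a large number of independent copies of the data, small compared with $1/\theta$, each with its own $\eta$. Add them with random signs. The copies barely interfere, so their covariances add up. But the sum of the $\eta$'s still lies in $L$, and so the VC bound applies to the total. Each copy can therefore carry only a small share of that bound.

### 2.3 Assumptions and main result

Let $\mathcal G^{\mathsf p}$ be the group of permutation matrices and $\mathcal G^{\mathsf{ps}}$ the group of signed permutation matrices. Our only assumption is
$$\text{(Inv) holds with }\mathcal G=\mathcal G^{\mathsf p}\text{ or }\mathcal G=\mathcal G^{\mathsf{ps}}.\tag{A}$$
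The first case covers all i.i.d. errors, and the second covers all i.i.d. symmetric errors.

**Theorem 1.** *Under* (A), *for every $X$, every $q$ and every $\tau\in(0,1]$,*
$$P(D>\tau)\le C\tau^{-3}(p/n)^{1/6}.\tag{3}$$
*Moreover, for every realization of $\varepsilon$,*
$$\sup_{\eta\in L}d_K\big(F_{\varepsilon+\eta},\,F_\varepsilon*F_\eta\big)\le6\sqrt D.\tag{4}$$

**Remark 1.** The theorem does not use $H_0$. None of the laws in (4) needs to converge, and all may have large atoms. The magnitudes of $\varepsilon$ and $\eta$ are unrestricted. In particular, the theorem describes how an arbitrarily small estimation error breaks ties.

**Example 1 (The role of linearity).** Let half the entries of $q$ equal $1$ and half equal $-1$. Let $\varepsilon=e_I$, with $I$ uniform on $\{1,\dots,n\}$. Suppose that $\eta$ could be chosen from $\{-e_1,\dots,-e_n\}$, a family whose level sets have bounded VC dimension. Taking $\eta=-e_I$ changes the empirical distribution of the errors by only $1/n$. Yet $|T|=1$ and $t(G\hat\varepsilon)=0$, so the two-sided test always rejects.

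Thus the freedom to edit one residual can destroy the test, while the freedom to choose $o(n)$ regression coefficients cannot.

## 3 Non-asymptotic analysis of size

Let $d$ be the infimum of $d_K(F_\varepsilon,U)$ over laws $U$ that are symmetric and unimodal about zero.

**Theorem 2.** *Suppose that* (A) *holds.*

*(a) For every realization of the data,*
$$\kappa\,\mathrm{pv}(\beta)-2D\le\inf_b\mathrm{pv}(b)\le\mathrm{pv}(\beta).\tag{5}$$
*If $\kappa>0$ and $H_0$ is true, then* (2) *holds for all $\alpha\in[0,1]$.*

*(b) For every realization of the data,*
$$\mathrm{pv}_2(\beta)-4d-12\sqrt D\le\inf_b\mathrm{pv}_2(b)\le\mathrm{pv}_2(\beta).\tag{6}$$
*If $p/n\to0$ and $d\to0$ in probability, the test based on $\inf_b\mathrm{pv}_2(b)$ has asymptotic size at most $\alpha$.*

**Remark 2.** (a) The test based on $\inf_b\mathrm{pv}(b)$ uses only the data, and it rejects whenever the oracle does. The minimization need not be solved exactly for the size bounds to hold.

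(b) Inequalities (5) and (6) hold with any number in place of $T$, so they also give confidence intervals for $q^\top X\beta$. Let $c(b)$ be the $1-\alpha$ quantile of $|t(G(y-Xb))|$. The interval $T\pm\inf_bc(b)$ is contained in the oracle interval. Its non-coverage probability obeys the same bounds as the size.

(c) Bound (2) also holds for the usual Monte Carlo test with any number $m$ of draws, if $b$ is chosen independently of those draws. Let $V$ be the $\lfloor(m+1)\alpha\rfloor$-th smallest of $m$ independent uniforms, with $V=0$ if that index is zero. The test rejects with probability $P\{\mathrm{pv}(b)<V\}$. Now use $EV\le\alpha$ and the fact that the right side of (2) is affine in $\alpha$.

The depth $\kappa$ does not involve the errors, and it is often easy to bound.

**Proposition 1.** *(a) If $g_1^\top q+\dots+g_k^\top q=0$ for some $g_1,\dots,g_k\in\mathcal G$, then $\kappa\ge1/k$.*

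*(b) If $\mathcal G=\mathcal G^{\mathsf p}$, $q\ne0$ and $\sum_iq_i=0$, then $\kappa\ge\|q\|_1^2/(Cn\|q\|_2^2)$.*

Part (a) with $k=2$ gives the bound $2\alpha+o(1)$ for balanced contrasts and for signed permutations. A balanced contrast can be arranged by pairing the observations and applying least squares to the within-pair differences, whenever these identify the coefficient. Part (b) shows that the inflation factor is bounded unless $q$ is close to sparse.

For a difference in means with a fraction $1/k$ of the units treated, $\kappa=1/k$. The upper bound follows from taking $u=e_1$. For other fractions, computing $\kappa$ is the problem on nonnegative subset sums of Manickam and Miklós (1988).

## 4 Examples from Linear Regression

### 4.1 The Freedman–Lane test

Suppose that $X$ has full column rank, and let $x$ be the column being tested. Let $P_0$ be the projection onto the other columns, which include the intercept. Put $q=(I-P_0)x$, and let $\hat\varepsilon_0=(I-P_0)y$ be the restricted residuals.

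The Freedman–Lane test recomputes the $t$-statistic on $P_0y+G\hat\varepsilon_0$. Equivalently, it compares $r(\hat\varepsilon_0)$ with the distribution of $r(G\hat\varepsilon_0)$, where
$$r(u)=\frac{t(u)}{\|(I-P_0)u\|_2},\qquad 0/0=0.$$

**Theorem 3.** *Under* (A), *the one-sided and two-sided Freedman–Lane p-values satisfy the respective lower bounds in* (5). *Hence their rejection probabilities under $H_0$ satisfy the bound in* (2).

Guan's (2024, Example 2.1) counterexample tests the indicator of a single observation. With an intercept included, its contrast has depth at most $2/n$. Theorem 3 shows that, when $p/n\to0$, severe over-rejection at a fixed level requires a contrast of small depth.

### 4.2 Comparison to Condition (C1)

For permutations and a centered contrast, the ratio in (C1) equals $E\|\eta-\bar\eta\|_2^2/(2E\|\varepsilon-\bar\varepsilon\|_2^2)$. The condition therefore asks for consistent prediction. By Theorem 2(b), it can be dropped at no cost in size for two-sided tests with a normal oracle limit. Dropping the spacings assumption does have a cost.

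**Example 2 (Rare outcomes in a factorial design).** Let $X=(\mathbf 1,z,q)$ have orthogonal columns with entries $\pm1$, so that all leverages equal $3/n$. Let $\varepsilon$ have three ones in random positions and zeros elsewhere. Under $H_0$,
$$t(G\hat\varepsilon_0)=t(G\varepsilon)-\hat\gamma\,t(Gz),\qquad\hat\gamma=z^\top\varepsilon/n\ne0.$$
The second term is of order $n^{-1/2}$, and (C1) holds.

The event $T=3$ has limiting probability $1/8$. On this event the second term breaks half of the ties downward, by Theorem 1 and the asymptotic normality of $t(Gz)$. The one-sided p-value therefore tends to $1/16$. A test at any nominal level above $6.25\%$ has limiting size at least $12.5\%$.

This is the factor of two familiar from mid-p-values (Rubin-Delanchy et al., 2019). With unbalanced contrasts, ties can be broken less evenly.

**Theorem 4.** *Let $\mathcal G=\mathcal G^{\mathsf p}$, and consider the one-sided test with restricted least squares residuals.*

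*(a) Let $k\ge2$ be an integer, $0<\alpha\le1/(ek^2)$ and $\delta>0$. There are designs with $p=3$ and $\kappa=1/k$, and exchangeable errors, for which the null rejection probability exceeds $k\alpha-\delta$ for all large $n$. The same holds for the Freedman–Lane test.*

*(b) Let $p/n\to c\in(0,1)$. There are designs with balanced contrasts for which, under i.i.d. normal errors, the null rejection probability tends to $1-\Phi(\sqrt{1-c}\,\Phi^{-1}(1-\alpha))$. The ratio of this limit to $\alpha$ is unbounded as $\alpha\to0$.*

Part (b) is the classical shrinkage of residuals (Bickel and Freedman, 1983). We include it to show that the dimension condition cannot be relaxed.

### 4.3 Residual sign randomization tests

Theorem 2 fails for the group of sign changes alone, although that group has $\kappa\ge1/2$. Take $q=e_1-e_2$, $X=(\mathbf 1,q)$ and i.i.d. normal errors. Choose $b$ to interpolate the first two observations. Then $t(G\hat\varepsilon)=0$ for every sign change, and the two-sided test rejects almost surely.

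When the errors are both exchangeable and symmetric, it therefore pays to permute the residuals as well as flip their signs. Doing so gives size at most $2\alpha+C(p/n)^{1/24}$ for every design, contrast and estimator.

## 5 Concluding remarks

Under permutations, the error made in fitting a linear model with $p=o(n)$ acts on the reference distribution as independent noise. This limits the size of the test regardless of how the residuals were chosen.

Our bounds are sharp in the leading factor and in the growth allowed for $p$. We do not expect the exponents in (2) and (3) to be optimal, and the remainder is too large to use as a numerical correction. The optimal remainder is an open question, as is the extension to joint tests of several coefficients.

## Appendix A Proof of Theorem 1

### A.1 Notation

We may assume $n\ge4$. Put $\rho=p/n$, $[n]=\{1,\dots,n\}$ and $\langle x\rangle=\min(|x|,1)$. The function $\langle\cdot\rangle$ is subadditive. Functions and products of vectors act coordinatewise. We write $\mathbb E_n$ and $\mathrm{Cov}_n$ for the mean and covariance over the $n$ coordinates.

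Fix a smooth distribution function $\psi$ with $\psi(0)=0$ and $\psi(1)=1$. Define
$$\Gamma(\xi,\eta)=\sup_{u,v\in\mathbb R}\big|\mathrm{Cov}_n(\psi(u+\xi),\psi(v+\eta))\big|,\qquad h_1(x)=\frac{x}{1+x^2},\qquad h_2(x)=\frac{x^2}{1+x^2}.$$
Then $|h_1(x)|\le\langle x\rangle$ and $\langle x\rangle^2/2\le h_2(x)\le\langle x\rangle^2$.

We use two classical facts about independent uniform signs $s_i$ and real weights $w_i$.

**(F1)** If a class of index sets has VC dimension at most $v\ge1$, then $E\sup_S|\sum_{i\in S}s_iw_i|\le C\sqrt v\,\|w\|_2$. This follows from van der Vaart and Wellner (1996, Theorem 2.6.4 and Corollary 2.2.8), applied with the measure $w_i^2/\|w\|_2^2$.

**(F2)** For every $x$, $P(x\le\sum_is_iw_i\le x+1)\le C(\sum_i\langle w_i\rangle^2)^{-1/2}$. This is a case of the Kolmogorov–Rogozin inequality; see Esseen (1968).

The class $\mathcal C=\{\{i:\eta_i>0\}:\eta\in L\}$ has VC dimension at most $p$. Since $\mathbf 1\in L$, it contains $\{i:\eta_i>x\}$ for every $\eta\in L$ and $x\in\mathbb R$. By Sauer's lemma, its intersections with a fixed nested family of sets form a class of VC dimension at most $Cp$.

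### A.2 Main proof

Steps 1–4 prove (3) for permutations. Step 5 adds signs, and Step 6 proves (4).

**Step 1. Empirical covariances.**

**Lemma 1.** *Let $a$ and $\xi$ be exchangeable random vectors with $\sum_ia_i=0$, and let $h\in\{h_1,h_2\}$. Then*
$$E\sup_{\eta\in L}|\mathbb E_n[a\,h(\eta)]|\le C\sqrt{\rho\,Ea_1^2},\qquad E\sup_{\eta\in L}\Gamma(\xi,\eta)\le C\sqrt\rho.$$

*Proof.* Let $\iota$ be an independent uniform involution of $[n]$ with $\lfloor n/2\rfloor$ two-cycles. Then $E(a_{\iota(i)}\mid a)=-\lambda a_i$, where $\lambda=1/(n-1)$ for even $n$ and $\lambda=0$ for odd $n$. Jensen's inequality gives
$$E\sup_{S\in\mathcal C}\Big|\sum_{i\in S}a_i\Big|\le E\sup_{S\in\mathcal C}\Big|\sum_{i<\iota(i)}(a_i-a_{\iota(i)})\{1_S(i)-1_S(\iota(i))\}\Big|.$$
By exchangeability, we may insert an independent sign in each summand. Split the sum in two and apply (F1) to obtain the bound $C\sqrt{p\,nEa_1^2}$. The first claim follows because $h(x)=h(-\infty)+\int1\{x>c\}h'(c)\,dc$ and $h'$ is integrable.

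Now repeat the argument with $a=1\{\xi>x\}-\mathbb E_n1\{\xi>x\}$, including $x$ in the supremum. After inserting signs, the sum splits into four sums, each indexed by intersections of $\mathcal C$ with a nested family. Hence (F1) gives
$$E\sup_{x,\,S\in\mathcal C}|\mathrm{Cov}_n(1\{\xi>x\},1_S)|\le C\sqrt\rho.$$
The vectors $\psi(u+\xi)$ and $\psi(v+\eta)$ are mixtures of such indicators, which proves the second claim. ∎

In the next two lemmas, all random vectors take finitely many values, and $\eta\in L$ may depend arbitrarily on the other vector.

**Lemma 2 (Superposition).** *Let $a$ and $h$ be as in Lemma 1, and put $\mu_i=E\langle\eta_i\rangle^2$. For every integer $r\ge1$,*
$$\big|E\,\mathbb E_n[a\,h(\eta)]\big|\le C\sqrt{\frac{\rho\,Ea_1^2}{r}}+\frac Cn\sum_iE[|a_i|\langle\eta_i\rangle]\min\{1,(r-1)\mu_i\}.$$

*Proof.* Take independent copies $(a^{(j)},\eta^{(j)})$ of $(a,\eta)$ and independent signs $s_j$, for $j\le r$. Put $\tilde\eta=\sum_js_j\eta^{(j)}$, which lies in $L$. Put $\tilde a=\sum_js_ja^{(j)}$ if $h=h_1$, and $\tilde a=\sum_ja^{(j)}$ if $h=h_2$. The vector $\tilde a$ is exchangeable and sums to zero. Since $Ea_i=0$, we have $E\tilde a_1^2=rEa_1^2$.

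Let $\zeta$ have the law of $\sum_{j=2}^rs_j\eta^{(j)}$ and be independent of $(a,\eta)$. Because $h_1$ is odd and $h_2$ is even,
$$E\,\mathbb E_n[\tilde a\,h(\tilde\eta)]=r\,E\,\mathbb E_n[a\,h(\eta+\zeta)].$$
Also $E[a_ih(\zeta_i)]=0$. Lemma 1 therefore gives
$$\big|E\,\mathbb E_n[a\{h(\eta+\zeta)-h(\zeta)\}]\big|\le C\sqrt{\rho\,Ea_1^2/r}.\tag{7}$$

The function $z\mapsto h(x+z)-h(z)$ and its second derivative are bounded by $C\langle x\rangle$. Its value at zero is $h(x)$. Since $\zeta_i$ is symmetric,
$$\big|E[h(x+\zeta_i)-h(\zeta_i)]-h(x)\big|\le C\langle x\rangle\,E\langle\zeta_i\rangle^2.$$
Jensen's inequality over the signs gives
$$E\langle\zeta_i\rangle^2\le E\min\Big\{1,\sum_{j=2}^r(\eta^{(j)}_i)^2\Big\}\le\min\{1,(r-1)\mu_i\}.$$
Apply these two bounds in (7), with $x=\eta_i$. ∎

**Lemma 3.** *Let $\xi$ be a uniform random permutation of a fixed vector. Put $\theta_\xi=\mathbb E_n\langle\xi\rangle^2$, $\theta_\eta=E\,\mathbb E_n\langle\eta\rangle^2$ and $\theta=\theta_\xi+\theta_\eta$. Then*
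$$E\,\mathbb E_n[\langle\xi\rangle^2\langle\eta\rangle^2]\le4\theta_\xi\theta_\eta+C\rho^{1/3}\theta,\tag{8}$$
$$E\,\Gamma(\xi,\eta)\le C\rho^{1/6}\theta.\tag{9}$$

*Proof.* We may assume $\theta>0$. Apply Lemma 2 with $h=h_2$ and $a=h_2(\xi)-\mathbb E_nh_2(\xi)$. Here $Ea_1^2\le\theta$ and $E|a_i|\le2\theta$, so
$$E\,\mathrm{Cov}_n(h_2(\xi),h_2(\eta))\le C\sqrt{\rho\theta/r}+C(r-1)\theta^2.$$
The choice $r=\lceil\rho^{1/3}/\theta\rceil$ proves (8).

Next take $h=h_1$ and $a=h_1(\xi)-\mathbb E_nh_1(\xi)$. Replace $\eta$ by $-\eta$ whenever $\mathbb E_n[a\,h_1(\eta)]<0$, which leaves each $\mu_i$ unchanged. Using $E[|a_i|\langle\eta_i\rangle]\le\sqrt{\theta\mu_i}$ and $\min(1,x)\le\sqrt x$, Lemma 2 gives
$$E|\mathrm{Cov}_n(h_1(\xi),h_1(\eta))|\le C\sqrt{\rho\theta/r}+C\theta^{3/2}\sqrt{r-1}\le C\rho^{1/4}\theta\tag{10}$$
for $r=\lceil\rho^{1/2}/\theta\rceil$.

Uniformly in $u$ and $x$, we have $|\psi(u+x)-\psi(u)-\psi'(u)h_1(x)|\le C\langle x\rangle^2$. With $A=\langle\xi\rangle$ and $B=\langle\eta\rangle$, it follows that
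$$\Gamma(\xi,\eta)\le C\Big(|\mathrm{Cov}_n(h_1(\xi),h_1(\eta))|+\mathbb E_n[AB(A+B)]+\mathbb E_nA^2\,\mathbb E_nB+\mathbb E_nA\,\mathbb E_nB^2\Big).$$
Empirical averages of functions of $\xi$ alone are non-random. Hence (8), (10) and Cauchy–Schwarz give $E\Gamma\le C(\rho^{1/6}\theta+\theta^{3/2})$. This proves (9) when $\theta\le\rho^{1/3}$. When $\theta>\rho^{1/3}$, Lemma 1 gives $E\Gamma\le C\rho^{1/2}\le C\rho^{1/6}\theta$. ∎

**Step 2. Choice of scale.**

Say that a vector has *median zero* if at least $n/2$ of its entries are nonnegative and at least $n/2$ are nonpositive. For a uniform permutation $\sigma$, write
$$S_z(\sigma)=\sum_kq_kz_{\sigma(k)},\qquad N(z)=\frac1n\sum_{k,i}\langle q_kz_i\rangle^2.$$

**Lemma 4.** *Let $q$ and $z$ have median zero, and let $K\ge1$. There is a $\lambda>0$, not depending on the order of the entries of $z$, such that $N(\lambda z)\le K$ and*
$$P(x<S_{\lambda z}<x+1)\le CK^{-1/2}$$
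*for every value $x$ attained by $S_{\lambda z}$.*

*Proof.* Suppose that $N(\lambda z)<K$ for all $\lambda$. Then take $\lambda$ so large that distinct values of $S_{\lambda z}$ differ by at least one, and the probability is zero. Otherwise, by continuity, we may rescale so that $N(z)=K$.

Group the positions into pairs $(k,k')$ with $q_k\ge0\ge q_{k'}$, omitting one position with $q_k=0$ if $n$ is odd. For the $j$-th pair, put
$$w_j=(q_k-q_{k'})(z_{\sigma(k)}-z_{\sigma(k')}),\qquad Z_j=\langle w_j\rangle^2,\qquad Z=\sum_jZ_j.$$
Given the unordered sets $\{\sigma(k),\sigma(k')\}$, the sum $S_z$ is a constant plus $\sum_js_j|w_j|/2$, with independent signs. By (F2), the conditional probability of any unit interval is at most $CZ^{-1/2}$.

Given $\sigma(k)$, we have $|z_{\sigma(k)}-z_{\sigma(k')}|\ge|z_{\sigma(k)}|$ with probability at least $1/2$. Thus $EZ_j\ge\frac14\mathbb E_n[\langle q_kz\rangle^2+\langle q_{k'}z\rangle^2]$, and so $EZ\ge K/4$.

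For $j\ne j'$, dropping the requirement that the two index pairs be disjoint gives
$$EZ_jZ_{j'}\le\frac{n(n-1)}{(n-2)(n-3)}\,EZ_j\,EZ_{j'}.$$
Since $0\le Z_j\le1$, we obtain $\mathrm{Var}Z\le EZ+C(EZ)^2/n\le C\,EZ$. Chebyshev's inequality gives $P(Z<K/8)\le C/K$, and the lemma follows. ∎

**Step 3. From one permutation to two.**

The next lemma concerns fixed vectors $\xi$ and $\eta$. Define $U_i,V_i\ge0$ and $\Gamma_m$ by
$$U_i^2=\frac1n\sum_k\langle q_k\xi_i\rangle^2,\qquad V_i^2=\frac1n\sum_k\langle q_k\eta_i\rangle^2,$$
$$\Gamma_m=\frac1{(m-1)^2}\sum_{k,l<m}\ \sum_{c\in\{k,m\}}\ \sum_{c'\in\{l,m\}}\Gamma(q_c\xi,q_{c'}\eta).$$

**Lemma 5.** *Suppose that $|q_1|\le\dots\le|q_n|$ and $N(\xi),N(\eta)\le K$. Then, for all $x,x'$,*
$$\big|\mathrm{Cov}_\sigma(\psi(S_\xi-x),\psi(S_\eta-x'))\big|\le C\sum_{m=2}^n\Gamma_m+C\Big(K\sum_iU_i^2V_i^2\Big)^{1/2}+\frac{CK^{3/2}}{\sqrt n}.$$

*Proof.* Write $f=\psi(S_\xi-x)$ and $g=\psi(S_\eta-x')$.

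*Telescoping.* Let $\omega_m$ be a uniform permutation of $[m]$ that fixes the other positions, independent of $\sigma$. Since $\omega_1$ is the identity and $\sigma\omega_n$ is independent of $\sigma$,
$$\mathrm{Cov}(f,g)=\sum_{m=2}^nE\big[f(\sigma)\{g(\sigma\omega_{m-1})-g(\sigma\omega_m)\}\big].$$
Realize $\omega_m$ as $\omega_{m-1}(l\ m)$, with $l$ uniform on $[m]$. The case $l=m$ contributes zero. Fix $l<m$ and $\omega=\omega_{m-1}$, and put $k=\omega(l)$, so that $\omega(l\ m)=(k\ m)\omega$. When we later average over these choices, $(k,l)$ is uniform on $[m-1]^2$.

Symmetrize under $\sigma\mapsto\sigma(k\ m)$. The $m$-th term becomes
$$\tfrac12E\big[H^\xi_{ij}(R^\xi)\,H^\eta_{ij}(R^\eta)\big],\qquad i=\sigma(m),\quad j=\sigma(k),\tag{11}$$
where
$$H^\xi_{ij}(u)=\psi(u+q_m\xi_i+q_k\xi_j)-\psi(u+q_m\xi_j+q_k\xi_i),$$
$$H^\eta_{ij}(v)=\psi(v+q_m\eta_i+q_l\eta_j)-\psi(v+q_m\eta_j+q_l\eta_i),$$
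$$R^\xi=\sum_{c\ne k,m}q_c\xi_{\sigma(c)}-x,\qquad R^\eta=\sum_{c\ne k,m}q_{\omega^{-1}(c)}\eta_{\sigma(c)}-x'.$$
Because $|q_k|\le|q_m|$, the function $H^\xi_{ij}$ and its derivative are bounded by $C(\langle q_m\xi_i\rangle+\langle q_m\xi_j\rangle)$. The analogous bound holds for $H^\eta_{ij}$.

*Coupling.* Draw a uniform permutation $\tilde\sigma$ and, independently, a uniform pair of distinct indices $(i,j)$. Put $i'=\tilde\sigma(m)$ and $j'=\tilde\sigma(k)$. Let $\nu$ be a permutation that is determined by these four indices, moves no others, and sends $i'$ to $i$ and $j'$ to $j$. Given the four indices, $\sigma=\nu\tilde\sigma$ is uniform among permutations with $\sigma(m)=i$ and $\sigma(k)=j$. Hence $\sigma$ is uniform.

Define $\tilde R^\xi,\tilde R^\eta$ using $\tilde\sigma$ in place of $\sigma$. They are independent of $(i,j)$. Outside $\{k,m\}$, the two permutations can differ only at the positions where $\tilde\sigma$ takes a value in $\{i,j\}\setminus\{i',j'\}$. Given the four indices, each such position is uniform on $[n]\setminus\{k,m\}$, and both the old and new values there are among the four indices.

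Put $W_i=U_i+V_i$. Subadditivity and Cauchy–Schwarz give
$$E\big[\langle R^\xi-\tilde R^\xi\rangle+\langle R^\eta-\tilde R^\eta\rangle\,\big|\,i,j\big]\le C(W_i+W_j+\mathbb E_nW).$$
Replacing $R$ by $\tilde R$ in (11) therefore costs at most
$$C\,E\big[(\langle q_m\xi_i\rangle+\langle q_m\xi_j\rangle)(\langle q_m\eta_i\rangle+\langle q_m\eta_j\rangle)(W_i+W_j+\mathbb E_nW)\big].$$
At the price of a factor two, take $i,j$ to be independent. By Cauchy–Schwarz, the sum of these costs over $m$ is at most
$$Cn\,E[(U_i+U_j)(V_i+V_j)(W_i+W_j+\mathbb E_nW)].$$
Recall that $\sum U_i^2$ and $\sum V_i^2$ are at most $K$. The terms whose three factors share an index contribute at most
$$C\sum_iU_iV_iW_i\le C\Big(K\sum_iU_i^2V_i^2\Big)^{1/2}.$$
Every other term factors into empirical moments of degree at most two, and contributes at most $Cn(K/n)^{3/2}$.

*The remaining term.* It remains to bound $E[H^\xi_{ij}(u)H^\eta_{ij}(v)]$ for fixed $u,v$. Both factors vanish when $i=j$, so we may again take $i,j$ independent at the price of a factor two.

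Replace $i$ by an independent copy in the second factor only, and then do the same for $j$. Expand the product into four terms and condition on the indices not being replaced. Each replacement changes each term by at most $\Gamma(q_c\xi,q_{c'}\eta)$, for some $c\in\{k,m\}$ and $c'\in\{l,m\}$. After both replacements the two factors are independent, and each has mean zero by antisymmetry. Averaging over $(k,l)$ gives the bound $C\Gamma_m$. ∎

**Step 4. Finishing the proof for permutations.**

Condition on the unordered entries of $\varepsilon$. For each of the finitely many possible values of $\varepsilon$, choose an $\eta\in L$ attaining $D$.

Adding constants to $q$, $\varepsilon$ or $\eta$ only shifts the two statistics. Reordering $q$ preserves their joint law. We may therefore assume that all three vectors have median zero and that $|q_1|\le\dots\le|q_n|$.

Fix $K\ge1$ and rescale $\varepsilon$ and $\eta$ separately by Lemma 4. Call the results $\xi$ and $\eta$. Then $\xi$ is a uniform permutation of a fixed vector, and $\eta$ still lies in $L$.

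It suffices to consider half-lines $(x,\infty)$ whose endpoints are attained values. We have
$$|1\{S>x\}-\psi(S-x)|\le1\{x<S<x+1\}.$$
By Lemma 4, $D$ is thus at most $C_0K^{-1/2}$ plus the right side of Lemma 5, for an absolute constant $C_0\ge1$.

Put $\theta_m=\mathbb E_n\langle q_m\xi\rangle^2+E\,\mathbb E_n\langle q_m\eta\rangle^2$, so that $\sum_m\theta_m\le2K$. By (9) and the ordering of $q$, we have $E\Gamma_m\le C\rho^{1/6}\theta_m$. By (8),
$$E\sum_iU_i^2V_i^2=\frac1n\sum_{k,l}E\,\mathbb E_n[\langle q_k\xi\rangle^2\langle q_l\eta\rangle^2]\le\frac{4K^2}n+C\rho^{1/3}K.$$
The right side of Lemma 5 therefore has expectation at most $C(K\rho^{1/6}+K^{3/2}n^{-1/2})$. If $K\le\rho^{-1/6}$, the first term dominates, because $\rho\ge1/n$. If $K>\rho^{-1/6}$, we can use $D\le1$. In both cases,
$$E(D-C_0K^{-1/2})_+\le CK\rho^{1/6}.\tag{12}$$
Markov's inequality with $K=(2C_0/\tau)^2$ gives (3).

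**Step 5. Signed permutations.**

Now $t(Gu)=\sum_ks_kq_ku_{\sigma(k)}$. Let $D_s$ be the permutation version of $D$ for the contrast $(s_kq_k)_k$. Let $F^s$ be the law of $t(G\varepsilon)$ given $s$ and $\varepsilon$. The law of total covariance gives
$$D\le E_sD_s+E_s\,d_K(F^s,F_\varepsilon).$$
By convexity, $E_sD_s$ satisfies (12). It is therefore enough to show that $E\,d_K(F^s,F_\varepsilon)\le Cn^{-1/3}$.

Condition on the absolute values of the errors and write $\varepsilon_i=s'_i|\varepsilon_i|$, with independent uniform signs $s'_i$. Then $F_\varepsilon$ is non-random and is the mean of $F^s$. Fix a half-line $I$, and expand the function
$$w\mapsto1\Big\{\sum_kq_k|\varepsilon_{\sigma(k)}|w_k\in I\Big\},\qquad w\in\{-1,1\}^n,$$
in the Walsh basis, with coefficients $c_\sigma(A)$ for $A\subseteq[n]$. Orthogonality in $(s,s')$ and Cauchy–Schwarz give
$$\mathrm{Var}\,F^s(I)=\sum_{A\ne\emptyset}\sum_B\big(E_\sigma[c_\sigma(A)1\{\sigma(A)=B\}]\big)^2\le\sum_{A\ne\emptyset}\binom n{|A|}^{-1}E_\sigma c_\sigma(A)^2.$$
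By Parseval's identity, the sets $A\ne[n]$ contribute at most $1/n$. The expanded function is monotone in each coordinate, so $|c_\sigma([n])|\le|c_\sigma(\{k\})|$ for every $k$. Hence $c_\sigma([n])^2\le1/n$, and $\mathrm{Var}\,F^s(I)\le2/n$.

Apply this to the open and closed half-lines ending at the $j/M$ quantiles of $F_\varepsilon$, for $1\le j<M$. Monotonicity of distribution functions gives $E\,d_K(F^s,F_\varepsilon)\le1/M+2\sqrt{M/n}$. Take $M=\lceil n^{1/3}\rceil$.

**Step 6. The convolution bound.**

Cut the real line at the $j/M$ quantiles of $F_\varepsilon$. This produces at most $2M$ cells, each either a point or an open interval of $F_\varepsilon$-mass at most $1/M$.

Over each cell, approximate the half-plane $\{(u,v):u+v\le x\}$ from inside and outside by a product of that cell with a half-line. On each such rectangle, the joint law of $(t(G\varepsilon),t(G\eta))$ differs from $F_\varepsilon\otimes F_\eta$ by at most $2D$.

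The two approximations agree over point cells. Over a cell $(a,b)$, they differ by $(a,b)\times(x-b,x-a)$. The second factors are disjoint for different cells, so these differences have total product measure at most $1/M$. Thus
$$d_K(F_{\varepsilon+\eta},F_\varepsilon*F_\eta)\le4MD+1/M.$$
If $D=0$, let $M\to\infty$. Otherwise, take $M=\lceil1/(2\sqrt D)\rceil$ and use $D\le1/4$ to obtain (4). ∎

## Appendix B Proofs of Theorem 2 and Proposition 1

**Proof of Theorem 2.** The upper bounds follow from taking $b=\beta$. For the lower bounds, put $\eta=X(\beta-b)$.

(a) Applying (1) to $\pm\eta$ shows that the events $\{t(G\eta)\ge0\}$ and $\{t(G\eta)\le0\}$ both have probability at least $\kappa$. Therefore
$$\mathrm{pv}_1(b)\ge P_G\{t(G\varepsilon)\ge T,\ t(G\eta)\ge0\}\ge\kappa\,\mathrm{pv}_1(\beta)-D.$$
For $\mathrm{pv}_2$, the case $T=0$ is trivial. Otherwise, add the corresponding bounds for the two tails. This proves (5).

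Under $H_0$, the oracle satisfies $P\{\mathrm{pv}(\beta)\le u\}\le u$ for all $u\ge0$. Hence
$$P\{\inf_b\mathrm{pv}(b)\le\alpha\}\le\frac{\alpha+2\tau}\kappa+C\tau^{-3}\rho^{1/6}.$$
The choice $\tau=\rho^{1/24}$ gives (2).

(b) Let $J=(-|T|,|T|)$, and let $U$ be symmetric and unimodal. Then $U(J+v)\le U(J)$ for every $v$ (Anderson, 1955), so $(U*F_\eta)(J)\le U(J)$. By (4),
$$F_{\varepsilon+\eta}(J)\le(F_\varepsilon*F_\eta)(J)+12\sqrt D\le F_\varepsilon(J)+4d_K(F_\varepsilon,U)+12\sqrt D.$$
Take complements and the infimum over $U$ to obtain (6). The size claim follows from (3) and the validity of the oracle. ∎

**Proof of Proposition 1.** (a) The $k$ variables $t(g_jGu)$ have a common law and sum to zero. At least one of them is therefore nonnegative.

(b) We may take $u\ne0$ to have median zero. Pair its coordinates as in Lemma 4, so that the within-pair differences $w_j$ satisfy $\sum w_j^2\ge\|u\|_2^2$. Put $Y=\sum_iq_{\sigma(i)}u_i$. Let $\delta_j$ be the absolute difference of the two entries of $q$ assigned to pair $j$. Since $q$ is centered, Jensen's inequality gives $E\delta_j\ge\|q\|_1/n$.

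Condition on the unordered assignments. Khintchine's inequality, followed by Jensen's inequality, gives
$$E|Y|\ge\frac1C\,E\Big(\sum_jw_j^2\delta_j^2\Big)^{1/2}\ge\frac{\|u\|_2\|q\|_1}{Cn}.$$
Also $EY=0$ and $EY^2\le\|q\|_2^2\|u\|_2^2/(n-1)$. The claim follows from
$$E|Y|/2=EY_+\le\{EY^2\,P(Y\ge0)\}^{1/2}.\qquad∎$$

## Appendix C Proofs of Theorems 3–4

### C.1 Proof of Theorem 3

We use a comparison of denominators, as in Anderson and Robinson (2001). We have $t(\hat\varepsilon_0)=T$ and
$$\|(I-P_0)G\hat\varepsilon_0\|_2\le\|\hat\varepsilon_0\|_2=\|(I-P_0)\hat\varepsilon_0\|_2.$$
Thus $|t(G\hat\varepsilon_0)|\ge|T|$ implies $|r(G\hat\varepsilon_0)|\ge|r(\hat\varepsilon_0)|$. The two-sided Freedman–Lane p-value is therefore at least $\inf_b\mathrm{pv}_2(b)$.

The same argument applies to the one-sided p-value when $T\ge0$. When $T<0$, that p-value is at least $P_G\{t(G\hat\varepsilon_0)\ge0\}\ge\kappa$. In all cases the lower bound in (5) holds, and the size bound follows as in Appendix B. ∎

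### C.2 Proof of Theorem 4

(a) Fix $A>0$ and take $X=(\mathbf 1,z,q)$, where
$$q=(k-1,\underbrace{-1,\dots,-1}_{k-1},0,\dots,0),\qquad z_i=\exp\{A\max(i,k)/n\}.$$
Then $q$ is orthogonal to $\mathbf 1$ and $z$. Cyclic shifts of the first $k$ positions give $\kappa\ge1/k$. For $u_i=(2k)^i$, the statistic $t(Gu)$ is nonnegative exactly when the largest of the $k$ selected entries is in the first position. Hence $\kappa=1/k$.

Let $\varepsilon_i=B_i+n^{3/4}1\{i=I\}$, where the $B_i$ are i.i.d. Bernoulli$(\vartheta)$ and $I$ is independent and uniform on $[n]$. The function $w=\vartheta(1-\vartheta)^{k-1}$ takes every value in $(0,1/(ek)]$. Choose $\vartheta$ so that $k\alpha-\delta/2<w<k\alpha$ and $w>0$.

Let $Z,Z_1,\dots,Z_k$ be i.i.d. with the law of $e^{AU}$, where $U$ is uniform on $[0,1]$. Under $H_0$,
$$t(G\hat\varepsilon_0)=t(G\varepsilon)-\hat\gamma\,t(Gz),\qquad\hat\gamma=\frac{(z-\bar z)^\top\varepsilon}{\|z-\bar z\|_2^2}=n^{-1/4}\Big\{\frac{z_I-\bar z}{\mathrm{Var}Z}+o_P(1)\Big\}.$$
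Consider the event
$$\mathcal E=\{B_1=1,\ B_2=\dots=B_k=0,\ I>k,\ \hat\gamma<0\}.$$
Its probability tends to $wP(Z<EZ)$, and $T=k-1$ on $\mathcal E$.

With $P_G$-probability $1-k/n$, the outlier is not selected. In that case $t(G\varepsilon)=t(GB)$ is an integer no larger than $k-1$. Also $\max_G|\hat\gamma\,t(Gz)|\to0$ in probability. On $\mathcal E$, and apart from events of vanishing probability, we thus have $t(G\hat\varepsilon_0)\ge T$ exactly when $t(GB)=k-1$ and $t(Gz)\ge0$.

The empirical law of $(B_i,z_i)$ converges to the product of the Bernoulli law and the law of $Z$. On $\mathcal E$, the p-value therefore converges in probability to
$$w\,P\{(k-1)Z_1\ge Z_2+\dots+Z_k\}.$$
As $A\to\infty$, this limit tends to $w/k<\alpha$, while $P(Z<EZ)\to1$. A sufficiently large fixed $A$ proves the claim.

The Freedman–Lane test replaces the threshold $T$ by $T\|(I-P_0)G\hat\varepsilon_0\|_2/\|\hat\varepsilon_0\|_2$. Since $E_G\|P_0G\hat\varepsilon_0\|_2^2=\|\hat\varepsilon_0\|_2^2/(n-1)$, the threshold changes by $O_P(1/n)$ on $\mathcal E$. The limit law of $n^{1/4}\hat\gamma\,t(Gz)$ has no atom at zero, so the p-value has the same limit.

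(b) Take $X=(\mathbf 1,e_1,\dots,e_{p-2},q)$ and standard normal errors. Let $q$ vanish on the first $p-2$ coordinates, and on one more if parity requires it. On the remaining coordinates, let it have equally many entries $1$ and $-1$.

Under $H_0$, $T/\|q\|_2$ is standard normal and $\|\hat\varepsilon_0\|_2^2/n\to1-c$ in probability. The entries of $q$ are bounded, and those of $\hat\varepsilon_0$ are uniformly $O_P(\sqrt{\log n})$. By the combinatorial central limit theorem (Hoeffding, 1951), the permutation law of $t(G\hat\varepsilon_0)/\|q\|_2$ converges in probability to $N(0,1-c)$. This gives the stated limit. Its ratio to $\alpha$ diverges as $\alpha\to0$ by the normal tail asymptotics. ∎
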